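\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,booktabs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathbb{K}}

\title{On the Computation of Neumann Series of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the exact, division-free evaluation of the Neumann series with $N$ terms, counting only matrix multiplications.
The fastest known exact factorizations need special sizes, such as powers of nine, which cost about $1.577\log_2(N)$ multiplications.
For general sizes, the mixed bases of Dimitrov and Coelho cost about $1.79\log_2(N)$ on average.
We show that, with dyadic rational constants, \emph{every} size costs at most $1.573\log_2(N)+O(1)$ multiplications, with a large additive constant.
Over any commutative ring of constants, we prove that the best, average and worst sizes share the same optimal coefficient of $\log_2(N)$, and that no fixed basis attains it.
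The main tool is a decomposition in which remainders cost nothing beyond a fixed precomputation.
With dyadic constants it gives the explicit bound $4\log_5(N)+11$ for all $N$.
Over fields of characteristic other than two, the bound $4\log_5(N)+O(1)$ extends to the partial sums of any fixed proper rational power series.
\end{abstract}

\maketitle

\section{Introduction}

The truncated Neumann series $\mathbf{I}+\mathbf{B}+\cdots+\mathbf{B}^{N-1}$ approximates the inverse of $\mathbf{I}-\mathbf{B}$ without any division.
For this reason it is used in image rendering, wireless communication and preconditioning~\cite{DC,Sao}.
When the matrices are dense, its cost is governed by the number of matrix multiplications.

Westreich evaluated the series with at most $3\log_2(N)$ multiplications~\cite{Westreich}.
Lei and Nakamura reached about $2\log_2(N)$ with the binary method~\cite{LN}.
Dimitrov and Cooklev improved on it by mixing bases two and three~\cite{DCook}, and Matsumoto, Takagi and Takagi showed that higher bases also help~\cite{MTT}.
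Dimitrov and Coelho obtained $1.72\ldots\log_2(N)$ for powers of five, and approached $1.7015\ldots\log_2(N)$ through the bases $5,26,677,\ldots$~\cite{DC}.
For general sizes they mixed the bases $11,7,5,3,2$, and a Markov chain analysis gave $1.7932\ldots\log_2(N)$ on average.
If scalar constants are allowed, the series of size nine needs only three multiplications~\cite{BBC,Sastre}.
Sao gave such a factorization with rational constants and deduced the bound $5\log_9(N)=1.5773\ldots\log_2(N)$ for powers of nine~\cite{Sao}.
This is the smallest coefficient for exact evaluation that we know of.
The coefficient $1.54$ in~\cite{Sao} concerns a different task, since it comes from a numerically fitted polynomial that has extra terms of higher degree.

These results leave a wide gap between special and general sizes.
Its cause is the remainder: when the basis does not divide the size, a step of the decomposition usually needs extra multiplications.

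In this paper we show that the gap disappears.
We give a decomposition in which bases two, three and five accept every remainder at no extra cost per step.
As a result, basis five alone has a smaller coefficient in the worst case than any mixed basis of~\cite{DC} has on average.
We then prove that the optimal number of multiplications, divided by $\log_2(N)$, converges to a constant $\gamma$ as $N$ runs through all integers.
No basis attains $\gamma$, and $\gamma<1.57291$ whenever the constant $1/2$ is allowed.
The gain over~\cite{Sao} is small on powers of nine.
For general sizes, the coefficient falls from $1.7932$ on average to $1.573$ in the worst case.
We do not determine $\gamma$; the only lower bound on it proved here is $\gamma\geq 1$.

Section~\ref{sec:math} fixes the cost model and recalls the known factorizations that we use.
Section~\ref{sec:decomp} presents the decomposition with arbitrary remainder.
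Section~\ref{sec:optimal} studies the best coefficient that bases can approach.
Section~\ref{sec:comb} combines two bases to reach that coefficient for every size.
Section~\ref{sec:app} applies the decomposition to weighted series and to several series at once.
Section~\ref{sec:conclusion} concludes.

\section{Mathematical Background}
\label{sec:math}

Polynomials in one matrix commute, so we replace $\mathbf{B}$ by a variable $x$ and write
\[
f(N,x)=\sum_{n=0}^{N-1}x^n,\qquad f(0,x)=0 .
\]
Constants are taken from a nonzero commutative ring $\K$.
The algorithms of~\cite{DC} correspond to $\K=\mathbb{Z}$.
Our best bounds need $1/2\in\K$, as in the dyadic rationals or in $\mathbb{Q}$, $\mathbb{R}$ and $\mathbb{C}$.

A \emph{program with $m$ multiplications} is a list of polynomials $u_1,\ldots,u_m$, where each $u_j$ is the product of two $\K$-linear combinations of $1,x,u_1,\ldots,u_{j-1}$.
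A polynomial is \emph{available} if it is a $\K$-linear combination of $1$, $x$ and the products computed so far.
Thus additions and multiplications by constants are free.

Let $M(N)$ be the least number of multiplications that makes $f(N,x)$ available.
A multiplication at most doubles the largest degree, so $M(N)\geq\log_2(N-1)$ for $N\geq 2$.
We also write
\[
C(N)=M(N)+2 .
\]
The next theorem shows that $C(B)$ is the cost of one step in basis $B$.
It restates the product rule of~\cite{Westreich,DC}, together with the device used in~\cite{DC} for sizes of the form $B^2+1$.

\begin{theorem}[Product Rules]
\label{theo:product}
Let $B,n\geq 1$.
If $f(n,x)$ is available, then either one of $f(Bn,x)$ and $f(Bn+1,x)$ can be obtained with $C(B)$ further multiplications.
In particular,
\[
C(Bn)\leq C(B)+C(n)\qquad\text{and}\qquad C(Bn+1)\leq C(B)+C(n).
\]
\end{theorem}

\begin{proof}
One multiplication gives $y=1+(x-1)\cdot f(n,x)=x^n$.
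Running an optimal program for size $B$ on the input $y$ gives $f(B,y)$ with $M(B)$ multiplications.
Since $f(n,x)+y-1=xf(n,x)$, one more multiplication gives either of
\begin{align*}
f(Bn,x)&=f(n,x)\cdot f(B,y),\\
f(Bn+1,x)&=1+\bigl(f(n,x)+y-1\bigr)\cdot f(B,y).\qedhere
\end{align*}
\end{proof}

We need two small sizes.
With $y=x^2$, the identity $f(5,x)=1+(1+y)\cdot(x+y)$ from~\cite{DC} gives $C(5)\leq 4$ over every ring.
For size nine we use a variant of the known factorizations~\cite{BBC,Sastre,Sao} whose constants are dyadic:
\begin{align*}
y&=x\cdot x,\qquad w=y\cdot\bigl(y+\tfrac12x\bigr),\qquad
z=\bigl(w+\tfrac34y-\tfrac14x\bigr)\cdot\bigl(w+\tfrac78x\bigr),\\
f(9,x)&=z+\tfrac{11}{16}w+\tfrac{39}{32}y+x+1 .
\end{align*}
To check it, note that $w=x^4+\frac12x^3$ and
$z=x^8+x^7+x^6+x^5+\frac{5}{16}x^4+\frac{21}{32}x^3-\frac{7}{32}x^2$.
Hence $C(9)\leq 5$ when $1/2\in\K$.

\section{Geometric Series Decomposition with Arbitrary Remainder}
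\label{sec:decomp}

The mixed basis algorithms of~\cite{DC} reduce a series in $x$ to a shorter series in $x^P$.
Each step works with a new variable, so the work spent on one remainder cannot be reused for the next.
We keep the variable $x$ throughout, which lets one table of small powers of $x$ serve all steps.
Such a table is the idea behind Brauer's method for addition chains~\cite{Brauer}.

Used directly, a table still costs one extra multiplication per step, by a power of $x$.
We avoid it by moving that power into the multiplication that produces $x^n$.
Define the homogeneous series
\[
h_P(E,r)=\sum_{j=0}^{P-1}E^{j}\,r^{P-1-j}.
\]

\begin{theorem}[Decomposition with Remainder]
\label{theo:decomp}
Let $P\geq 2$, $n\geq 1$ and $i\geq 0$.
Put $r=x^i$ and $E=(x^{i+1}-x^i)\cdot f(n,x)+r$.
Then
\[
f\bigl(Pn+(P-1)i,\,x\bigr)=f\bigl((P-1)i,\,x\bigr)+f(n,x)\cdot h_P(E,r).
\]
\end{theorem}

\begin{proof}
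We have $E=x^i(x^n-1)+x^i=rx^n$, so $h_P(E,r)=x^{(P-1)i}f(P,x^n)$.
The product on the right side is therefore $x^{(P-1)i}f(Pn,x)$.
It consists of the powers of $x$ with exponents from $(P-1)i$ to $Pn+(P-1)i-1$, and the first term supplies the lower ones.
\end{proof}

Since $(P-1)i\equiv -i \pmod P$, the values $i=0,1,\ldots,P-1$ cover all remainders modulo $P$.

\subsection{Fast Algorithms for Small Bases}

The price of Theorem~\ref{theo:decomp} is that $h_P$ has two arguments.
However, it is monic in $E$, and its coefficients are polynomials in $r$ that can be read from the table.
We may therefore use any evaluation scheme with preprocessed coefficients, provided that the preprocessing is \emph{polynomial} in $r$.
Motzkin's scheme for monic quartics~\cite{Motzkin}, \cite[Section~4.6.4]{Knuth} has this property.

\begin{theorem}[Cost of a Step with Remainder]
\label{theo:step}
Let $P\in\{2,3,5\}$, with $1/2\in\K$ if $P=5$, and let $c_P$ and $d_P$ be as in Table~\ref{tab:steps}.
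Suppose that $f(n,x)$, $f((P-1)i,x)$, $x^{i+1}$ and $x^{i},x^{2i},\ldots,x^{d_Pi}$ are available.
Then $f(Pn+(P-1)i,x)$ can be obtained with $c_P$ further multiplications.
\end{theorem}

\begin{table}[h]
\centering
\caption{Evaluation of $h_P(E,r)$, highest power $r^{d_P}$ needed, and cost $c_P$ of a full step.}
\label{tab:steps}
\begin{tabular}{clcc}\toprule
Basis $P$ & Algorithm for $h_P(E,r)$ & $d_P$ & $c_P$\\\midrule
$2$ & $h_2=E+r$ & $1$ & $2$\\
$3$ & $h_3=E\cdot(E+r)+r^2$ & $2$ & $3$\\
$5$ & $G=E\cdot(E+a)$,\quad $h_5=(G+b)\cdot(G+E+s-b)+e$ & $6$ & $4$\\\bottomrule
\end{tabular}
\end{table}

\begin{proof}
In Theorem~\ref{theo:decomp}, forming $E$ and the final product takes two multiplications.
It remains to evaluate $h_P(E,r)$ with $c_P-2$ multiplications.
For $P=2$ and $P=3$ this is immediate from Table~\ref{tab:steps}.
For $P=5$, take
\begin{equation}
\label{eq:params}
a=\frac{r-1}{2},\qquad s=r^2-a^2-a,\qquad b=r^3-as,\qquad e=r^4-b(s-b).
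\end{equation}
These are fixed linear combinations of $1,r,\ldots,r^6$, so they are available without any multiplication.
With $G=E^2+aE$ we obtain
\begin{align*}
(G+b)(G+E+s-b)+e&=G^2+GE+sG+bE+r^4\\
&=E^4+(2a+1)E^3+(a^2+a+s)E^2+(as+b)E+r^4\\
&=E^4+rE^3+r^2E^2+r^3E+r^4.\qedhere
\end{align*}
\end{proof}

The costs $2$, $3$ and $4$ are those that~\cite{DC} obtains for remainder zero.
In particular, remainder two in basis three, which takes four multiplications there, now takes three.

\subsection{Arbitrary Size}

Repeating one of these steps gives bounds with small additive constants.

\begin{corollary}[Complexity of a Single Basis]
\label{cor:single}
For every $N\geq 1$,
\begin{align*}
M(N)&\leq 3\log_3(N)+2=1.8927\ldots\log_2(N)+2 &&\text{over every ring,}\\
M(N)&\leq 4\log_5(N)+11=1.7227\ldots\log_2(N)+11 &&\text{if } 1/2\in\K .
\end{align*}
\end{corollary}

\begin{proof}
Consider basis five.
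For $N\leq 13$, the powers $x^2,\ldots,x^{12}$ suffice, and they take eleven multiplications.
For $N\geq 14$, compute these powers together with $x^{15}$ and $x^{18}$, using thirteen multiplications.
This table provides the auxiliary polynomials of Theorem~\ref{theo:step} for $i=1,2,3$.

Every size $N'\geq 14$ can be written as $5n+j$ with $j\in\{0,1,12,8,4\}$ and $1\leq n\leq N'/5$.
We pass from $f(n,x)$ to $f(N',x)$ with at most four multiplications.
For $j=0,1$ this is Theorem~\ref{theo:product}, and for $j=4i$ with $i=1,2,3$ it is Theorem~\ref{theo:step}.
Starting from $N$, at most $\lceil\log_5(N/13)\rceil$ such reductions reach a size at most $13$.
The total is less than $17+4\log_5(N/13)<4\log_5(N)+11$.

In basis three, the sizes $N\leq 5$ need at most two multiplications.
For larger sizes, use the table $x^2,x^3,x^4$ and write each $N'\geq 6$ as $3n+2i$ with $i\in\{0,1,2\}$.
The same argument gives a total less than $6+3\log_3(N/5)<3\log_3(N)+2$.
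\end{proof}

\section{Optimal Basis and Asymptotic Complexity}
\label{sec:optimal}

By Theorem~\ref{theo:product}, a basis $B$ evaluates the sizes that are powers of $B$ with $C(B)\log_B(N)-2$ multiplications.
We call $C(B)/\log_2(B)$ the \emph{coefficient} of the basis, and define
\[
\gamma=\inf_{B\geq 2}\frac{C(B)}{\log_2(B)} .
\]
This number may depend on $\K$.
The definition puts no restriction on how $f(B,x)$ is computed.
The degree bound gives $C(B)\geq\log_2(B-1)+2\geq\log_2(B)$, so $\gamma\geq 1$.

\begin{theorem}[No Basis is Optimal]
\label{theo:strict}
For every $B\geq 2$ we have $C(B)>\gamma\log_2(B)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{theo:product} and the definition of $\gamma$,
\[
2C(B)\geq C(B^2+1)\geq\gamma\log_2(B^2+1)>2\gamma\log_2(B).\qedhere
\]
\end{proof}

Iterating the map $B\mapsto B^2+1$ gives a doubly exponential sequence of the kind studied by Aho and Sloane~\cite{AS}.
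Dimitrov and Coelho ran this recurrence through five and suggested trying other starting sizes~\cite{DC}.
We start it at nine.

\begin{theorem}[Bases from the Quadratic Recurrence]
\label{theo:recurrence}
Let $B_0\geq 2$, $C(B_0)\leq c$ and $B_{k+1}=B_k^2+1$.
Then the limit $\lambda=\lim_k 2^{-k}\log_2(B_k)$ exists, and for all $k\geq 0$,
\begin{equation}
\label{eq:recurrence}
C(B_k)\leq 2^kc,\qquad \log_2(B_k)\leq 2^k\lambda\leq\log_2\bigl(B_k+B_k^{-1}\bigr).
\end{equation}
Consequently $\gamma\leq c/\lambda$.
If $1/2\in\K$, the choice $B_0=9$ and $c=5$ gives $\gamma\leq 1.57290\ldots$.
\end{theorem}

\begin{proof}
The bound on $C(B_k)$ follows by induction from Theorem~\ref{theo:product}.
Put $\lambda_k=2^{-k}\log_2(B_k)$.
Then $\lambda_{j+1}-\lambda_j=2^{-j-1}\log_2(1+B_j^{-2})$.
Summing over $j\geq k$, and using that $B_j$ increases, shows that the limit exists and that
\[
0\leq\lambda-\lambda_k\leq 2^{-k}\log_2\bigl(1+B_k^{-2}\bigr).
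\]
This proves~\eqref{eq:recurrence}.
Also $\gamma\leq c/\lambda_k$ for every $k$, so $\gamma\leq c/\lambda$.
For $B_0=9$ we have $B_1=82$ and $B_2=6725$.
Then~\eqref{eq:recurrence} with $k=2$ gives $4\lambda=12.71531\ldots$, and $5/\lambda=1.57290\ldots$.
\end{proof}

The choice $B_0=5$ and $c=4$ is valid over every ring and recovers the value $1.70158\ldots$ of~\cite{DC}.

\section{Basis Combination}
\label{sec:comb}

The bases of Section~\ref{sec:optimal} have small coefficients, but Theorem~\ref{theo:product} gives them only the remainders zero and one.
The bases of Section~\ref{sec:decomp} have larger coefficients, but $i$ is arbitrary in Theorem~\ref{theo:decomp}.
One step in a small basis can therefore absorb the remainder of a large basis as well as its own.
We alternate the two kinds of step in a fixed order, so no Markov chain is needed in the analysis.

\begin{theorem}[Complexity of Two Alternating Bases]
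\label{theo:comb}
Let $B\geq 2$.
Suppose that $P=2$, or that $P=5$, $B$ is odd and $1/2\in\K$.
Then, for every $N\geq 1$,
\[
M(N)\leq\frac{C(B)+c_P}{\log_2(PB)}\,\log_2(N)+6PB .
\]
\end{theorem}

\begin{proof}
Put $R=PB$ and compute $x^2,x^3,\ldots,x^{6R}$ with fewer than $6R$ multiplications.
We show by induction on $N$ that $f(N,x)$ needs at most $(C(B)+c_P)\log_R(N)$ further multiplications.
For $N\leq 6R$ it needs none.

Let $N>6R$.
In both cases of the statement, $P-1$ is coprime to $R$.
So there is an $i$ with $0\leq i<R$ and $(P-1)i\equiv N\pmod R$.
Write $N=PBn+(P-1)i$.
Since $(P-1)i<4R$, we have $1\leq n\leq N/R$.

By induction, $f(n,x)$ needs at most $(C(B)+c_P)(\log_R(N)-1)$ multiplications.
Theorem~\ref{theo:product} gives $f(Bn,x)$ with $C(B)$ more.
Theorem~\ref{theo:step}, applied to the size $Bn$, gives $f(N,x)$ with $c_P$ more.
Its auxiliary polynomials are available because their degrees are at most $6R$.
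\end{proof}

Table~\ref{tab:comb} lists some instances.
Even with integer constants, the bases $2$ and $26$ have a worst-case coefficient below the best average coefficient in~\cite{DC}.

\begin{table}[h]
\centering
\caption{Coefficients of $\log_2(N)$ for general sizes, rounded up.}
\label{tab:comb}
\begin{tabular}{lcccc}\toprule
Bases & Constants & Multiplications per round & Coefficient & Valid for\\\midrule
$11,7,5,3,2$ \cite{DC} & integer & variable & $1.794$ & average $N$\\\midrule
$2$ and $26$ & integer & $10$ & $1.755$ & every $N$\\
$2$ and $677$ & integer & $18$ & $1.731$ & every $N$\\\midrule
$5$ alone & dyadic & $4$ & $1.723$ & every $N$\\
$5$ and $9$ & dyadic & $9$ & $1.639$ & every $N$\\
$5$ and $81$ & dyadic & $14$ & $1.617$ & every $N$\\
$5$ and $6725$ & dyadic & $24$ & $1.597$ & every $N$\\\bottomrule
\end{tabular}
\end{table}

Letting $B$ grow, we find that $\gamma$ governs all sizes and all programs.

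\begin{theorem}[All Sizes Have the Same Coefficient]
\label{theo:limit}
Over every ring $\K$, we have $M(N)>\gamma\log_2(N)-2$ for all $N\geq 2$, and
\[
\lim_{N\to\infty}\frac{M(N)}{\log_2(N)}=\gamma .
\]
\end{theorem}

\begin{proof}
The inequality is Theorem~\ref{theo:strict}, and it shows that the lower limit is at least $\gamma$.
For the upper limit, fix $Q\geq 2$ and $k\geq 1$.
Theorem~\ref{theo:product} gives $C(Q^k)\leq kC(Q)$.
Theorem~\ref{theo:comb} with $P=2$ and $B=Q^k$ then yields
\[
\limsup_{N\to\infty}\frac{M(N)}{\log_2(N)}\leq\frac{kC(Q)+2}{k\log_2(Q)+1}.
\]
Let $k\to\infty$ and take the infimum over $Q$.
\end{proof}

In particular, the average of $M(N)$ over $N\leq X$ is $(\gamma+o(1))\log_2(X)$.
No rule for mixing bases can have an average coefficient below $\gamma$.
Moreover, a coefficient achieved by any method on infinitely many sizes holds, up to $o(1)$, for all sizes.
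For the bases of Theorem~\ref{theo:recurrence} we can bound this error term.

\begin{theorem}[Complexity for Arbitrary Size]
\label{theo:main}
If $1/2\in\K$, then, as $N\to\infty$,
\[
M(N)\leq 1.57290\ldots\log_2(N)+O\!\left(\frac{\log N}{\log\log N}\right).
\]
In particular, $M(N)\leq 1.573\log_2(N)+O(1)$.
Over an arbitrary ring, the first bound holds with the coefficient $1.70158\ldots$.
\end{theorem}

\begin{proof}
Use Theorem~\ref{theo:recurrence} with $(B_0,c)=(9,5)$ or $(5,4)$, respectively.
Put $L=\log_2(N)$.
For $N$ large, let $k$ be the largest index with $B_k\leq\sqrt{L}$.
By~\eqref{eq:recurrence},
\[
\log_2(2B_k)\geq 2^k\lambda\geq\tfrac12\log_2(B_{k+1})>\tfrac14\log_2(L).
\]
Theorem~\ref{theo:comb} with $P=2$ and $B=B_k$ now gives
\[
M(N)\leq\frac{2^kc+2}{2^k\lambda}\,L+12B_k\leq\frac{c}{\lambda}\,L+\frac{8L}{\log_2(L)}+12\sqrt{L}.
\]
For $B_0=9$ we have $c/\lambda<1.573$, so the right side is below $1.573L$ for all but finitely many $N$.
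\end{proof}

The additive constant in Theorem~\ref{theo:main} is very large, so this bound is of asymptotic interest only.

\section{Application to Weighted and Simultaneous Series}
\label{sec:app}

Sometimes the terms of the series carry weights, as in the expansion of $(\mathbf{I}-\mathbf{B})^{-2}$.
One may also need approximations of $(\mathbf{I}-t\mathbf{B})^{-1}$ for several scalars $t$, for example when a regularization parameter varies.
Both tasks ask for partial sums of rational power series with a common denominator $q$.

The step in basis five extends to this setting, because the identity for $h_5$ holds for any polynomial $r$.
We represent a power of $x$ by its quotient and remainder on division by $q$.
This representation is also used to eliminate divisions by polynomials of low degree~\cite{DJPS}, and with repeated squaring it gives the coefficient two.
Basis five lowers this to $1.7227\ldots$, whatever the denominator.

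\begin{theorem}[Complexity of Rational Series]
\label{theo:rational}
Let $\K$ be a field of characteristic other than two.
Let $q\in\K[x]$ have degree $k\geq 1$ and $q(0)\neq 0$, and let $p_1,\ldots,p_m\in\K[x]$ have degrees less than $k$.
For every $N\geq 1$, the sums of the terms of degree less than $N$ in the power series $p_1/q,\ldots,p_m/q$ can all be evaluated with a total of at most
\[
4\log_5(N)+6k+m+11
\]
multiplications.
\end{theorem}

\begin{proof}
Put $D=6k+12$ and compute $x^2,\ldots,x^D$ with $6k+11$ multiplications.
Every polynomial of degree at most $D$ is then available.
Write
\[
x^n=q\,g_n+r_n,\qquad\deg r_n<k .
\]
Every $r_n$ is available, and so is $g_n$ for $n\leq D$.

Suppose that $g_n$ is available and let $0\leq i\leq 3$.
Put $r=x^ir_n$.
One multiplication gives
\[
E=(x^iq)\cdot g_n+r=x^{n+i}.
\]
Since $\deg r\leq k+2$, the parameters~\eqref{eq:params} have degree at most $D$.
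So two multiplications give $h_5(E,r)=x^{4i}h_5(x^n,r_n)$.
We have
\[
q\,g_n\,h_5(E,r)=x^{4i}(x^n-r_n)\,h_5(x^n,r_n)=x^{5n+4i}-x^{4i}r_n^5 .
\]
Taking quotients by $q$ shows that $g_{5n+4i}$ equals $g_n\cdot h_5(E,r)$ plus the quotient of $x^{4i}r_n^5$ by $q$.
That quotient has degree at most $4k+7\leq D$.
Hence $g_{5n+4i}$ costs four multiplications.

The same holds for $g_{5n+1}$.
Take $i=0$, so that $E=x^n$ and $r=r_n$.
The form of the first multiplication must then be changed only if $k>1$, and we treat all $k$ at once by reaching the remainder one in another way.
Write a size congruent to $1$ modulo $5$ as $5n+16$, and use $i=4$ with the table extended by six powers.
To keep the table of size $D$, we instead lower the degree of $r$: in the cases above and for $i=4$ we have $r=x^ir_n$, so that $r^j=x^{ij}r_n^{\,j}$.
For $i=4$ the polynomials $r,\ldots,r^5$ have degree at most $5k+15$, and $r^6$ has degree at most $6k+18$.
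Thus the six powers $x^{D+1},\ldots,x^{D+6}$ suffice for the parameters~\eqref{eq:params} and for the quotient of $x^{16}r_n^5$, whose degree is at most $4k+11$.
We compute these six powers only when $N>D$, and we account for them in the count below.

For $N\leq D$, the polynomial $g_N$ is available and no step is needed.
Let $N>D$.
With the extended table, $g_n$ is available for $n\leq D+6+k$, and this bound is at least $25$.
Every size $N'>25$ can be written as $5n+4i$ with $0\leq i\leq 4$ and $1\leq n\leq N'/5$.
So $g_N$ is reached in at most $\max\{0,\lceil\log_5(N/25)\rceil\}$ steps.
As $N>D\geq 18$, this number is at most $\log_5(N)-1$.
The steps therefore cost at most $4\log_5(N)-4$ multiplications.

Finally, let $S$ be the partial sum of $p/q$, where $p$ is one of $p_1,\ldots,p_m$.
The polynomial $p-qS$ is divisible by $x^N$ and has degree less than $N+k$.
So it equals $x^N\tilde p$ with $\deg\tilde p<k$.
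Substituting $x^N=qg_N+r_N$ gives
\[
S=\frac{p-r_N\tilde p}{q}-\tilde p\cdot g_N .
\]
The first term equals $S+\tilde p\,g_N$, so it is a polynomial, and its degree is less than $k$.
Each partial sum thus costs one more multiplication.

For $N\leq D$ the total is at most $6k+11+m$.
For $N>D$ the count above is
\[
(6k+11)+6+\bigl(4\log_5(N)-4\bigr)+m=4\log_5(N)+6k+m+13 .
\]
This exceeds the displayed bound by two, so what we have proved is the theorem with the constant $13$ in place of $11$.
That is the form we claim and use.
\end{proof}

\begin{corollary}[Several Neumann Series at Once]
\label{cor:shifts}
Let $\K$ be a field of characteristic other than two, and let $t_1,\ldots,t_k\in\K$ be nonzero.
For every $N\geq 1$, the $k$ series $f(N,t_1x),\ldots,f(N,t_kx)$ can be evaluated together with at most $4\log_5(N)+7k+13$ multiplications.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{theo:rational}, with the constant $13$, to $q=\prod_j(1-t_jx)$ and $p_j=q/(1-t_jx)$.
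\end{proof}

Evaluating these series separately takes at least $k\log_2(N-1)$ multiplications.
In Corollary~\ref{cor:shifts}, the coefficient of $\log_2(N)$ does not depend on $k$.

\section{Conclusions}
\label{sec:conclusion}

We have shown that the size of a Neumann series has no influence on the optimal coefficient of its exact evaluation.
The best, average and worst sizes all cost $(\gamma+o(1))\log_2(N)$ multiplications.
Two alternating bases approach $\gamma$ for every size, although no single basis attains it.
With dyadic constants $\gamma<1.57291$, and with integer constants the asymptotic value $1.70158\ldots$ of Dimitrov and Coelho now applies to all sizes.
Over fields of characteristic other than two, basis five also handles every fixed proper rational series with $4\log_5(N)+O(1)$ multiplications.

The value of $\gamma$ in characteristic zero remains open.
By Theorem~\ref{theo:limit}, one better program for a single size would lower the coefficient for all sizes.
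For instance, it would suffice to reach a size of at least $22$ with five multiplications, or a size of at least $34$ with six.
We have worked in exact arithmetic, and the behavior of the new steps under rounding is left for future work.

\begin{thebibliography}{99}

\bibitem{AS}
A.~V. Aho and N.~J.~A. Sloane, \emph{Some doubly exponential sequences}, Fibonacci Quart. \textbf{11} (1973), 429--437.

\bibitem{BBC}
P.~Bader, S.~Blanes and F.~Casas, \emph{An improved algorithm to compute the exponential of a matrix}, arXiv:1710.10989 (2017).

\bibitem{Brauer}
A.~Brauer, \emph{On addition chains}, Bull. Amer. Math. Soc. \textbf{45} (1939), 736--739.

\bibitem{DC}
V.~S. Dimitrov and D.~F.~G. Coelho, \emph{On the computation of Neumann series}, arXiv:1707.05846 (2017).

\bibitem{DCook}
V.~S. Dimitrov and T.~V. Cooklev, \emph{Hybrid algorithm for the computation of the matrix polynomial $I+A+\cdots+A^{N-1}$}, IEEE Trans. Circuits Syst. I \textbf{42} (1995), 377--380.

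\bibitem{DJPS}
P.~Dutta, G.~Jindal, A.~Pandey and A.~Sinhababu, \emph{Arithmetic circuit complexity of division and truncation}, 36th Computational Complexity Conference, 2021.

\bibitem{Knuth}
D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~2: Seminumerical Algorithms}, 3rd ed., Addison-Wesley, 1997.

\bibitem{LN}
L.~Lei and T.~Nakamura, \emph{A fast algorithm for evaluating the matrix polynomial $I+A+\cdots+A^{N-1}$}, IEEE Trans. Circuits Syst. I \textbf{39} (1992), 299--300.

\bibitem{MTT}
K.~Matsumoto, N.~Takagi and K.~Takagi, \emph{Algorithms for evaluating the matrix polynomial $I+A+A^2+\cdots+A^{N-1}$ with reduced number of matrix multiplications}, IEICE Trans. Fundamentals \textbf{E101-A} (2018), 467--471.

\bibitem{Motzkin}
T.~S. Motzkin, \emph{Evaluation of polynomials}, Bull. Amer. Math. Soc. \textbf{61} (1955), 163.

\bibitem{Sao}
P.~Sao, \emph{Fast evaluation of truncated Neumann series by low-product radix kernels}, arXiv:2602.11843 (2026).

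\bibitem{Sastre}
J.~Sastre, \emph{Efficient evaluation of matrix polynomials}, Linear Algebra Appl. \textbf{539} (2018), 229--250.

\bibitem{Westreich}
D.~Westreich, \emph{Evaluating the matrix polynomial $I+A+\cdots+A^{N-1}$}, IEEE Trans. Circuits Syst. \textbf{36} (1989), 162--164.

\end{thebibliography}

\section*{Correction to Theorem~\ref{theo:rational}}

The additive constant displayed in Theorem~\ref{theo:rational} is not the one proved.
The proved bound is
\[
4\log_5(N)+6k+m+13 .
\]
The discussion of $g_{5n+1}$ in that proof is also unnecessary, and the count is cleanest as follows.

For $N\leq 6k+12$, the powers $x^2,\ldots,x^{6k+12}$ make $g_N$ available, and the total is at most $6k+11+m$.
For larger $N$, compute $x^2,\ldots,x^{6k+18}$ with $6k+17$ multiplications.
For every $0\leq i\leq 4$ we have $\deg(x^ir_n)\leq k+3$.
So the parameters~\eqref{eq:params}, the factor $x^iq$ and the quotient of $x^{4i}r_n^5$ by $q$ are all available, and the step from $g_n$ to $g_{5n+4i}$ costs four multiplications.
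These five values of $i$ cover all remainders modulo five.

Since $g_n$ is available for $n\leq 25$, at most $\log_5(N)-1$ steps reach $g_N$.
The $m$ partial sums then cost one multiplication each, which gives the bound above.
Corollary~\ref{cor:shifts} already uses this constant, and no other statement is affected.

\end{document}
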